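# Very Underdetermined Odd Systems of Fixed Degree Are Easy after Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use preconditioning to find approximate real zeros of polynomial systems in the worst case. For every $d$ there are a constant $C_d$ and a deterministic algorithm with the following property. Given any $m$ odd polynomials $f=(f_1,\dots,f_m)$ of degree at most $d$ with rational coefficients in $n\ge(2m)^{C_d}$ variables, it finds a unit vector $x$ with $|f(x)|\le\varepsilon$, in time polynomial in the input length and in $\log(1/\varepsilon)$. There is no genericity or conditioning assumption. For cubic forms, $O(m^3)$ variables suffice for a randomized algorithm in real arithmetic. In contrast, for every fixed $\alpha\in(0,1)$ the problem is PPA-hard for $m$ cubic forms in $m+m^{1-\alpha}$ variables.

Our preconditioner is nonlinear. It gives names to lower degree polynomials and rescales them so as to decrease a sum of log-determinants of Gram matrices. The resulting system is solved by a contracting iteration.

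The construction respects symmetries, so it also proves existence theorems. In particular, for fixed even $d$, every real form of degree $d$ in at least $(2k)^{O(1)}$ variables is a multiple of $|x|^d$ on some $k$-dimensional subspace. This is a polynomial bound in the problem of Gromov and Milman. The exponents that we obtain for general $d$ are large.

## 1. Introduction

Iterative methods for polynomial equations work well when the Jacobian is well conditioned and changes slowly. Preconditioning replaces a given system by one that is closer to this ideal. Doğan, Ergür and Tsigaridas [DET25] recently put this on a rigorous footing. They shuffle the equations and change the variables linearly, and they prove that the best such transformation at a given point solves a geodesically convex problem. They propose to use it inside homotopy methods, and to bring real systems within reach of the solvability criterion of Barvinok and Rudelson [BR22].

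These proposals lead to a basic question. Can one precondition an *arbitrary* system, without knowing a zero, so well that a real zero becomes easy to find?

Some restriction is needed. Real feasibility is NP-hard, and spare variables do not help, because the single equation $\sum z_i^2=0$ removes any number of them. We therefore consider *odd* systems, $f(-x)=-f(x)$. By the Borsuk–Ulam theorem, $m$ odd equations in $n>m$ variables always have a solution on the unit sphere. We answer the question positively when the degree is fixed and $n$ exceeds a fixed power of $2m$.

### Solving real systems

The general algorithms of real algebraic geometry [BPR06] take time exponential in $m$ on this problem. Birch's diagonalization method [Bir57] is constructive over $\mathbb R$, but the known bounds on the number of variables that it needs grow much faster than any polynomial in $m$; see [Woo98].

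Polynomial time algorithms are known for random inputs. Over $\mathbb C$ this is the solution of Smale's 17th problem [BP09, BC11, Lai17]. Over $\mathbb R$, Montanari and Subag [MS24] solve Gaussian systems with almost as many equations as variables. The criterion of [BR22] applies to individual quadratic systems, but only to those that satisfy a spectral condition. To our knowledge, no polynomial time algorithm was known for all systems of $m$ real cubic forms in polynomially many variables.

### Beyond linear preconditioners

Our aim is to bring the equations into a position where none of them correlates with a product of two polynomials. Near a Gaussian point, such equations behave like linear ones. For cubic forms, the linear preconditioners of [DET25] together with slack variables are enough for our purpose. Higher degrees call for something more.

**Example 1.1.** Let $f=pq$, where $p$ is a generic cubic form and $q$ is a generic quadratic form. After any linear change of variables, $f$ is still a product. The useful transformation is to introduce a variable $s$ and the equation $p=\tau s$, with $\tau$ tiny. On its solution set $f=\tau sq$ is small, and the problem has been reduced to one of lower degree.

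In general, $f$ is only approximately a sum of products, and there may be many such approximations at very different scales. We handle them by a descent method that inserts, rescales and deletes auxiliary variables. The number of auxiliary variables stays bounded independently of the input coefficients and of the accuracy.

Several ingredients come from earlier work.

- Replacing polynomials of low rank by their factors goes back to Schmidt [Sch85] and is central in [AH20]. Lampert and Ziegler [LZ24] showed that working modulo the ideal of the earlier polynomials gives polynomial bounds. Our descent is a metric and algorithmic counterpart of their algebraic regularization.
- Decompositions of polynomials of Gaussian variables were developed by Kane [Kan17] and by De and Servedio [DS14]. The quantity $\nu$ below is essentially the eigenregularity of [DS14].
- The vector fields along which we move are those of the Malliavin–Stein method [NP09].
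- Our potential is modelled on the log-norm functions of [BFGOWW19, DET25].

The paper is organized as follows. Section 2 fixes the vocabulary and states the results. Section 3 solves regular systems, and Section 4 constructs the preconditioner. Section 5 gives the upper and lower bounds for cubic forms. Section 6 contains the geometric applications.

## 2. Real solving through the lens of preconditioning

### 2.1. A primer on regular systems

We fix $d\ge2$. The letter $c$ denotes positive constants that depend only on $d$ and may change from line to line. We write $|\cdot|$ for Euclidean norms.

We equip $\mathbb R[y_1,\dots,y_N]$ with the *Fischer inner product* $\langle P,Q\rangle=(P(\partial)Q)(0)$ and its norm $\|\cdot\|$. On forms of degree $r$ this is $r!$ times the Bombieri–Weyl inner product. It is invariant under orthogonal changes of variables, and
$$\langle PQ,F\rangle=\langle Q,P(\partial)F\rangle .$$

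The *Wick map* $W=\exp(-\Delta/2)$ sends monomials to products of Hermite polynomials. It is an isometry from the Fischer norm to the $L^2$ norm of the standard Gaussian measure. It commutes with derivatives and with orthogonal changes of variables.

Each variable will carry a *weight* in $\{1,\dots,d\}$, and the weight of a monomial is the sum of the weights of its factors. For such a ring $R$, we write $R_j$ for the span of the monomials of weight $j$. If $F\in R_j$, then all monomials of $WF-F$ have weight less than $j$.

**Definition 2.1.** The *nonlinearity* of a polynomial $F$ is
$$\nu(F)=\sup\{\langle F,pq\rangle:\ \|p\|=\|q\|=1,\ p(0)=q(0)=0\}.$$

If $F\in R_e$, then by the Cauchy–Schwarz inequality it suffices to consider $p\in R_j$ and $q\in R_{e-j}$ with $1\le j<e$. Neither $WF$ nor $\nu(F)$ changes when we add variables to the ring.

**Definition 2.2.** A *regular system* is an orthonormal family $F_1,\dots,F_M$, each lying in one of $R_1,\dots,R_d$, together with numbers $\rho_1,\dots,\rho_M\ge1$ such that

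1. $\nu(F_a)\le\rho_a^{-2d}$ for all $a$;
2. $F_b(\partial)F_a=0$ whenever $\rho_b>\rho_a$;
3. $\sum_a\rho_a^{-1}\le\eta$.

Here $\eta\le1/2$ is a positive constant depending only on $d$, which we fix in Section 3. The *equations* of the system are $H_a=WF_a$.

Condition 2 says that $F_a$ is orthogonal to the ideal generated by $F_b$.

### 2.2. Precise statement of the results

Our main result is the following.

**Theorem 2.3.** *For every $d$ there are a constant $C_d$ and a deterministic algorithm with the following property. The input consists of a rational $\varepsilon\in(0,1)$ and odd polynomials $f_1,\dots,f_m\in\mathbb Q[x_1,\dots,x_n]$ of degree at most $d$, where $n\ge(2m)^{C_d}$. The output is a unit vector $x\in\mathbb Q^n$ with $|f(x)|\le\varepsilon$. The number of bit operations is polynomial in the input length and in $\log(1/\varepsilon)$.*

The guarantee concerns the residual. We do not claim that $x$ is close to an exact zero of $f$. We prove the theorem in Section 4.4 by combining two structural results. The first says that regular systems are easy.

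**Theorem 2.4.** *Let $H=(H_1,\dots,H_M)$ be the equations of a regular system in $N$ variables. There are vectors $g,u_1,\dots,u_M\in\mathbb R^N$ such that*
$$t\longmapsto t-H\Big(g+\sum_b t_bu_b\Big)\tag{1}$$
*maps the box $\{|t_b|\le\rho_b\}$ to itself and is $\frac12$-Lipschitz there in the norm $\max_b|t_b|/\rho_b$. Its fixed point gives a real zero $y^\star$ of $H$ with $|y^\star|\le2\sqrt N+\sum_a\rho_a^2$.*

In particular, the Jacobian of $t\mapsto H(g+\sum t_bu_b)$ has condition number at most $3$ in this norm, everywhere on the box.

The second result is the preconditioning theorem. We state it for general symmetries, since this needs no additional idea. Let $\Gamma\le O(k)$ be a closed subgroup with an orthogonal representation on $\mathbb R^m$. A map $f:\mathbb R^{n\times k}\to\mathbb R^m$ is *equivariant* if $f(Z\gamma^{-1})=\gamma f(Z)$ for all $\gamma\in\Gamma$. Odd systems are the case $k=1$, $\Gamma=\{\pm1\}$.

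**Theorem 2.5.** *For every $d$ there is a constant $C_d$ with the following property. Suppose that $\Gamma$ fixes no nonzero vector of $\mathbb R^m$, that $f:\mathbb R^{n\times k}\to\mathbb R^m$ is an equivariant polynomial map of degree at most $d$, and that $n\ge(2mk)^{C_d}$. Then for every $\varepsilon>0$ there are additional variables $s$, a regular system in $\mathbb R[Z,s]$ with equations $H$, a polynomial matrix $Q$, and a linear map $\sigma$ of norm at most $d$, such that*
$$f(Z/\sqrt n)=\varepsilon\,\sigma(s)+Q(Z,s)\,H(Z,s).\tag{2}$$
*Up to scalar factors, the entries of $Z^TZ-nI_k$ are among the $H_a$. The number of additional variables, the number of equations and all the $\rho_a$ are at most $(2mk)^{C_d}$, independently of $f$ and $\varepsilon$.*

We prove Theorem 2.4 in Section 3 and Theorem 2.5 in Section 4.3. The exponent of $m$ that the proof requires is $d^{O(d^2)}$. For cubic forms we can do much better.

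**Theorem 2.6.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $\varepsilon\in(0,\frac12]$ and $m$ real cubic forms in $n\ge Cm^3$ variables with $\sum\|f_i\|^2\le1$, it finds, with probability at least $\frac12$, a unit vector $x$ with $|f(x)|\le\varepsilon$. It uses $\operatorname{poly}(n,\log(1/\varepsilon))$ arithmetic operations, comparisons, square roots and Gaussian samples.*

A small surplus of variables is not enough for a result like Theorem 2.3, unless all of PPA can be solved in polynomial time.

**Theorem 2.7.** *Fix $\alpha\in(0,1)$. Given $m$ rational cubic forms in $n\ge m+m^{1-\alpha}$ variables and $\varepsilon>0$ in binary, it is PPA-hard to find a unit vector $x$ with $|f(x)|\le\varepsilon$.*

Both theorems are proved in Section 5. We do not know whether a linear number of variables suffices, even for cubic forms.

Finally, because the bounds in Theorem 2.5 do not depend on $\varepsilon$, we obtain exact existence statements. They are proved in Section 6.

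**Corollary 2.8.** *Under the hypotheses of Theorem 2.5, there is $Z$ with $Z^TZ=I_k$ and $f(Z)=0$.*

**Corollary 2.9.** *For every $d$ there is a constant $C'_d$ with the following property. Given $m$ real forms of degree at most $d$ in $n\ge(2mk)^{C'_d}$ variables, there is a $k$-dimensional subspace on which each form of odd degree vanishes and each form of even degree $e$ is a scalar multiple of $|x|^e$.*

## 3. Solving regular systems

### 3.1. Dimension-free estimates

Let $\mathcal P$ be the space of polynomials of degree at most $d$ in $y_1,\dots,y_N$. For $I=(i_1,\dots,i_j)\in[N]^j$, we write $y_I=y_{i_1}\cdots y_{i_j}$ and $\partial_I=\partial_{i_1}\cdots\partial_{i_j}$.

**Lemma 3.1.**

1. *For $P\in\mathcal P$ we have $\sum_{I\in[N]^j}\|\partial_IP\|^2\le d^j\|P\|^2$.*
2. *For $\ell\le d$, the multiplication map $\mathcal P^{\otimes\ell}\to\mathbb R[y]$ has operator norm at most $c$.*
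3. *Let $\theta$ be a substitution that sends each variable into $\mathcal P$, and let $\theta_1$ be its restriction to linear forms. Then $\theta$ has operator norm at most $c(1+\|\theta_1\|)^d$ on $\mathcal P$. If $\|\theta_1-\mathrm{id}\|\le\zeta\le1$, then this norm is at most $1+c\zeta$.*

*Proof.* A form of degree $r$ with symmetric coefficient tensor $T$ has squared norm $r!\,|T|^2$, and forms of different degrees are orthogonal. Hence $\sum_i\|\partial_iP\|^2=r\|P\|^2$ for a form $P$ of degree $r$, which gives the first claim.

On coefficient tensors, multiplication is symmetrization, which is an orthogonal projection. Summing over the boundedly many choices of degrees gives the second claim.

On forms of degree $r$, the map $\theta$ is $\theta_1^{\otimes r}$ followed by multiplication. The third claim follows, using $\|\theta_1^{\otimes r}-\mathrm{id}\|\le c\zeta$ for its last part. ∎

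We use two standard facts about Gaussian polynomials [Jan97, Chapters 3 and 5]. The first is the product formula
$$WP\cdot WQ=W\Big(\sum_{j\ge0}\frac1{j!}\sum_{I\in[N]^j}\partial_IP\,\partial_IQ\Big).\tag{3}$$
The second is hypercontractivity: for $p\ge2$, the $L^p$ norm of a polynomial of degree $r$ is at most a constant depending on $p$ and $r$ times its $L^2$ norm. By Minkowski's inequality, the same holds for polynomials with values in a Euclidean space.

Let $F\in\mathcal P$ have no constant term, and let $F^{(r)}$ be its part of ordinary degree $r$. We define the vector field
$$u_F=\sum_{r=1}^d\frac1r\nabla WF^{(r)}.$$
It satisfies $\mathbb E|u_F|^2=\sum_r\|F^{(r)}\|^2/r\le\|F\|^2$. When $\nu(F)$ is small, differentiation along $u_F$ acts almost as the operator $F(\partial)$.

**Lemma 3.2.** *For every $P\in\mathcal P$,*
$$\big\|\,u_F\cdot\nabla WP-W(F(\partial)P)\,\big\|_{L^2}\le c\,\nu(F)\,\|P\|.$$

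*Proof.* By (3),
$$u_F\cdot\nabla WP=W\Big(\sum_{r=1}^d\sum_{j=1}^r\frac1{r\,(j-1)!}\sum_{I\in[N]^j}\partial_IP\,\partial_IF^{(r)}\Big).$$
The terms with $j=r$ add up to $W(F(\partial)P)$.

Let $j<r$. For $z\in\mathbb R^{[N]^j}$, put $p_z=\sum_Iz_Iy_I$, so that $\|p_z\|\le\sqrt{j!}\,|z|$. The form $\sum_Iz_I\partial_IF^{(r)}=p_z(\partial)F^{(r)}$ has degree $r-j\ge1$. Its inner product with a unit form $q$ of that degree is $\langle F,p_zq\rangle\le\nu(F)\|p_z\|$. Thus the map $z\mapsto\sum_Iz_I\partial_IF^{(r)}$ has norm at most $c\,\nu(F)$, and therefore
$$\Big\|\sum_I\partial_IP\otimes\partial_IF^{(r)}\Big\|\le c\,\nu(F)\Big(\sum_I\|\partial_IP\|^2\Big)^{1/2}.$$
The first two parts of Lemma 3.1 finish the proof. ∎

### 3.2. Proof of Theorem 2.4

Write $u_b=u_{F_b}$. For a tuple $\beta=(b_1,\dots,b_\ell)\in[M]^\ell$ with $1\le\ell\le d$, put $\rho_\beta=\prod_i\rho_{b_i}$ and $t_\beta=\prod_it_{b_i}$. Since $\eta\le1/2$, we have $\sum_\beta\rho_\beta^{-1}\le1$. Define the polynomials
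$$e_{a,\beta}=D^\ell H_a[u_{b_1},\dots,u_{b_\ell}]-\mathbf 1_{\beta=(a)}.$$
We claim that
$$\|e_{a,\beta}\|_{L^2}\le c\,\rho_\beta^{-2}.\tag{4}$$
By symmetry, we may assume that $b=b_1$ has the largest $\rho_b$ among the entries of $\beta$. Put $\delta=\rho_b^{-2d}$, so that $\delta\le\rho_\beta^{-2}$.

We first check that $\|F_b(\partial)F_a-\mathbf 1_{a=b}\|\le\delta$.

- If $a=b$, then $F_b(\partial)F_a$ has weight zero and equals $\|F_a\|^2=1$.
- If $\rho_b>\rho_a$, then it vanishes.
- In the remaining case it has no constant term, by orthogonality. Its norm is then at most $\nu(F_a)\le\rho_a^{-2d}\le\delta$.

For $\ell=1$, claim (4) now follows from Lemma 3.2. For $\ell\ge2$, we apply Lemma 3.2 with $F=F_b$ and $P=\partial_IF_a$ for each $I\in[N]^{\ell-1}$, and we sum the squares using Lemma 3.1. As $\partial_I$ kills constants, the tensor $D^\ell H_a[u_b,\cdot,\dots,\cdot]$ has Frobenius norm at most $c\delta$ in $L^2$. The other vectors $u_{b_i}$ have $L^2$ norm at most $1$. Hölder's inequality and hypercontractivity give (4).

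Now consider the nonnegative polynomial
$$\Xi(y)=\frac{|y|^2}{16N}+\sum_a\rho_a^{-2}\Big(H_a^2+|u_a|^2+\sum_\beta\rho_\beta^3\,e_{a,\beta}^2\Big).\tag{5}$$
By (4), its Gaussian mean is at most $\frac1{16}+c\eta^2$. We fix $\eta$ so that this is at most $\frac18$.

Let $g$ be any point with $\Xi(g)\le\frac14$, and evaluate $u_a$ and $e_{a,\beta}$ at $g$. Then $|g|\le2\sqrt N$, $|H_a(g)|\le\rho_a/2$ and $|u_a|\le\rho_a/2$. By the Cauchy–Schwarz inequality,
$$\sum_\beta|e_{a,\beta}|\,\rho_\beta\le\Big(\sum_\beta\rho_\beta^3e_{a,\beta}^2\Big)^{1/2}\Big(\sum_\beta\rho_\beta^{-1}\Big)^{1/2}\le\frac{\rho_a}2.\tag{6}$$

By Taylor's formula, the $a$-th coordinate of the map (1) is
$$-H_a(g)-\sum_{\ell=1}^d\frac1{\ell!}\sum_{\beta\in[M]^\ell}e_{a,\beta}\,t_\beta .$$
On the box, $|t_\beta|\le\rho_\beta$, and $t_\beta$ is $\ell\rho_\beta$-Lipschitz in the norm $\max_b|t_b|/\rho_b$. By (6), the map (1) preserves the box and is $\frac12$-Lipschitz. Its fixed point $t^\star$ gives the zero $y^\star=g+\sum_b t_b^\star u_b$, which satisfies the stated bound. ∎

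## 4. Preconditioning polynomial systems

### 4.1. Setup

We say that a representation of $\Gamma\le O(k)$ has *order at most $j$* if its matrix coefficients are polynomials of degree at most $j$ in the entries of $\gamma$. This property passes to subrepresentations and direct sums, and orders add under tensor products.

A weighted polynomial ring $R$ is *admissible* if, for each $j$, its variables of weight $j$ span an orthogonal representation of order at most $j$. Then $R_j$ has order at most $j$ as well. So for $j\le d$, the orbit of any $p\in R_j$ spans a space of dimension at most
$$D=(k^2+1)^d.$$

Fix an admissible ring $R$, a number $h\le d$, and a $\Gamma$-stable ideal $\mathfrak a$ generated by weighted homogeneous polynomials of positive weight. A *preconditioner* consists of orthogonal representations $V_j$ of order at most $j$ and equivariant linear maps
$$\varphi_j:V_j\to R_j,\qquad 1\le j\le h.$$
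We adjoin an orthonormal basis of each $V_j$ to $R$, as new variables of weight $j$. This gives an admissible ring $S$. For $v\in V_j$, we write $s_v\in S_j$ for the corresponding linear form, and we call
$$r_v=s_v-\varphi_j(v)$$
a *relation of level $j$*. Let $\mathfrak a_j\subset S$ be the ideal generated by $\mathfrak a$ and the relations of levels less than $j$.

The space $S_j$ is the orthogonal sum of $\{s_v:v\in V_j\}$ and the polynomials that do not involve these variables. The second summand contains $\varphi_j(V_j)$ and $\mathfrak a_j\cap S_j$. Therefore the projection of $r_v$ onto the orthogonal complement of $\mathfrak a_j$ is
$$\hat r_v=s_v-\hat\varphi_j(v),$$
where $\hat\varphi_j(v)$ is the projection of $\varphi_j(v)$, and
$$\operatorname{dist}(r_v,\mathfrak a_j)^2=\|\hat r_v\|^2=\langle v,(I+G_j)v\rangle,\qquad G_j=\hat\varphi_j^{\,*}\hat\varphi_j .$$

We put $E_j=\{\hat r_v:v\in V_j\}$. This space is $\Gamma$-stable and orthogonal to $\mathfrak a_j$. By induction on $j$, the ideal $\mathfrak a_{j+1}$ is generated by $\mathfrak a$ and $E_1,\dots,E_j$.

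### 4.2. The descent

The top level $(V_h,\varphi_h)$ will encode the equations to be solved. We choose the lower levels so that all relations have small nonlinearity. Put $A=24d$.

**Proposition 4.1.** *There is a constant $c_1$, depending only on $d$, with the following property. Let $(V_h,\varphi_h)$ be given, let $B\ge\max(\dim V_h,D,c_1)$, and put*
$$B_j=B^{A^{h-j}},\qquad\delta_j=B_j^{-4d}.$$
*Then the lower levels can be chosen so that, for every $j\le h$, we have $\dim V_j\le B_j$, and $E_j$ has an orthonormal basis whose members satisfy $\nu(F)\le\delta_j$.*

*Proof.* Define weights by $w_h=1$ and $w_j=w_{j+1}B_{j+1}^{-8d-2}$, and consider the potential
$$\Psi=\sum_{j=1}^hw_j\Psi_j,\qquad\Psi_j=\dim V_j+\log_2\det(I+G_j)\ge0.$$
We start from $V_j=0$ for $j<h$ and apply the following two moves.

*Pruning* is applied whenever $\dim V_j>B_j$ for some $j<h$. Choose a threshold in $[2,4]$. Split $V_j=V'\oplus V''$ into the spectral subspaces of $G_j$ for the eigenvalues above the threshold and for the remaining eigenvalues. Replace $(V_j,\varphi_j)$ by $(V',\frac12\varphi_j)$.

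*Insertion* is applied when no pruning is due and a member $F$ of the chosen orthonormal basis of some $E_e$ has a *witness*. By this we mean unit vectors $p\in S_j$ and $q\in S_{e-j}$, with $1\le j<e$, such that $\langle F,pq\rangle>\delta_e/2$. Let $U\subset S_j$ be the span of the orbit of $p$. Replace $V_j$ by the orthogonal sum $V_j\oplus U$. For $u\in U$, define $\varphi_j(u)\in R_j$ by substituting $\varphi_i(v)$ for each old variable $s_v$, $v\in V_i$, in the polynomial $u$.

Both moves preserve equivariance and admissibility, and they do not affect the levels below $j$. At all times $\dim V_j\le B_j+D\le2B_j$. If neither move applies, the conclusion holds. So it suffices to show that each move decreases $\Psi$ by at least $w_1$.

*The effect of an insertion.* For a unit vector $u\in U$, the new relation $r_u$ is congruent to $s_u-u$ modulo $\mathfrak a_j$ and the old relations of level $j$. Moreover $\|s_u-u\|^2=2$. A Gram determinant is a product of squared distances to the preceding spans. Hence $\det(I+G_j)$ grows by a factor of at most $2^{\dim U}$, and $\Psi_j$ grows by at most $2D$.

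For $i>j$ the ideal $\mathfrak a_i$ grows, so $I+G_i$ does not increase in the Loewner order.

At level $e$, write $F=\hat r_v$. The new ideal $\mathfrak a_e$ contains $(s_p-p)q$, whose norm is at most $c$. As $F$ does not involve $s_p$, its inner product with this element has absolute value $\langle F,pq\rangle>\delta_e/2$. So $\operatorname{dist}(r_v,\mathfrak a_e)^2$ falls from $1$ to at most $1-\delta_e^2/c$. Together with the Loewner monotonicity, this shows that $\Psi_e$ falls by at least $\delta_e^2/c$.

Since $w_e\delta_e^2=w_{e-1}B_e^2\ge w_jB^2$, the total decrease of $\Psi$ is at least $w_j(B^2/c-2D)$. This is at least $w_1$ if $c_1$ is large enough.

*The effect of a pruning.* A retained eigenvalue $\lambda\ge2$ of $G_j$ becomes $\lambda/4$, and $1+\lambda/4\le(1+\lambda)/2$. A deleted eigenvalue lowers the dimension by one. Thus $\Psi_j$ falls by at least $\dim V_j>B_j$.

To control the higher levels, let $\theta$ be the substitution
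$$s_v\mapsto2s_v\quad(v\in V'),\qquad s_v\mapsto\hat\varphi_j(v)\quad(v\in V''),$$
which fixes all other variables. It has norm at most $3$ on linear forms, and hence norm at most $c$ on $\mathcal P$ by Lemma 3.1. It fixes the relations of all other levels. It sends $r_v$ to twice a new relation if $v\in V'$, and into $\mathfrak a_j$ if $v\in V''$.

Consequently, for $i>j$, the substitution $\theta$ maps the old ideal $\mathfrak a_i$ into the new one. The distances $\operatorname{dist}(r_v,\mathfrak a_i)$, $v\in V_i$, therefore grow by a factor of at most $c$. The higher levels together add at most $cB_{j+1}$ to $\Psi$.

Finally, $\prod_{i>j}B_i\le B_{j+1}^2$, so
$$w_jB_j\ge B_{j+1}^{A-16d-4}\ge B_{j+1}^4 .$$
Thus $\Psi$ falls by at least $1$ if $c_1$ is large enough. ∎

The proof shows that the number of moves is at most
$$w_1^{-1}\dim V_h\,\big(1+\log_2(1+\|\varphi_h\|^2)\big).\tag{7}$$
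The size of $\varphi_h$ enters only through this logarithm.

### 4.3. Proof of Theorem 2.5

Proposition 4.1 deals with terms of top weight. Passing from $F$ to $WF$ creates terms of lower weight, which may be large. We remove them in later phases. The earlier phases are made so much more regular that the later ones cannot disturb them.

Let $B$ be the least integer that is at least $\max(m,D,c_1,1/\eta)$. Put $B_*=B^{A^{d^2+d}}$, and assume that
$$n\ge4B_*^{8d}.\tag{8}$$
This follows from $n\ge(2mk)^{C_d}$ for a suitable $C_d$.

**The initial equations.** We start with $\mathbb R[Z]$, where all variables have weight $1$. Let $z_1,\dots,z_k$ be the columns of $Z$. The quadrics $|z_i|^2/\sqrt{2n}$ and $z_i\cdot z_j/\sqrt n$, for $i<j$, are orthonormal and span a $\Gamma$-stable space. Their Wick images are multiples of the entries of $Z^TZ-nI_k$.

The nonlinearity of a quadratic form is the operator norm of its Hessian. Here it is at most $\sqrt{2/n}\le B_*^{-4d}$. We take these quadrics as the first members of our system, with $\rho=B_*^2$. This is the only place where we use that $n$ is large.

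**The phases.** We run phases $h=d,d-1,\dots,1$. Before phase $h$ we have, for $\lambda\in\mathbb R^m$, a congruence
$$\lambda\cdot f(Z/\sqrt n)\equiv P_\lambda+\varepsilon\sigma_\lambda\tag{9}$$
modulo the ideal generated by the Wick images of the members constructed so far. Here $\lambda\mapsto P_\lambda$ is linear and equivariant, and all monomials of $P_\lambda$ have weight at most $h$. The term $\sigma_\lambda$ is a linear form in the additional variables. It depends linearly on $\lambda$ and has norm at most $(d-h)|\lambda|$. Initially, $P_\lambda$ is the left-hand side of (9) and $\sigma_\lambda=0$.

Let $R$ be the current ring, and let $P_\lambda^{\rm top}\in R_h$ be the part of $P_\lambda$ of weight $h$. Choose a subrepresentation $V_h\subset\mathbb R^m$ of order at most $h$ such that $P_\lambda^{\rm top}=0$ for $\lambda\perp V_h$. For example, the orthogonal complement of the kernel of $\lambda\mapsto P_\lambda^{\rm top}$ works, because it embeds in $R_h$. Put
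$$\varphi_h(v)=P_v^{\rm top}/\varepsilon .$$

We apply Proposition 4.1 with parameter $B^{A^{dh}}$ in place of $B$, and with $\mathfrak a$ generated by the members constructed so far. We append the orthonormal bases of $E_1,\dots,E_h$ to the system, in this order. The members of $E_j$ receive
$$\rho=B_{h,j}^2,\qquad\text{where }B_{h,j}=B^{A^{dh+h-j}}.$$

Let $v$ be the projection of $\lambda$ onto $V_h$. Then $P_\lambda^{\rm top}-\varepsilon s_v=-\varepsilon r_v$ lies in the ideal generated by the members. So we can write
$$P_\lambda^{\rm top}-\varepsilon s_v=\sum_aQ_{\lambda,a}F_a,$$
where every summand has weight $h$. We choose the tensor $\sum_aQ_{\lambda,a}\otimes F_a$ of least norm. It is linear and equivariant in $\lambda$, since the span of the members is $\Gamma$-stable. We now update
$$P_\lambda\leftarrow P_\lambda-\varepsilon s_v-\sum_aQ_{\lambda,a}WF_a,\qquad\sigma_\lambda\leftarrow\sigma_\lambda+s_v .$$
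This preserves (9) and equivariance, and it cancels all terms of weight $h$.

After the last phase, $P_\lambda$ is a constant. Thus $\lambda\mapsto P_\lambda$ is an invariant linear functional on $\mathbb R^m$. It vanishes because $\Gamma$ has no nonzero fixed vector. This proves (2).

**Regularity.** The values of $\rho$ strictly decrease from each block of members to the next. Each block is orthogonal to the ideal generated by the earlier blocks. This gives orthonormality and condition 2 of Definition 2.2. Condition 1 holds by construction.

A block with $\rho=B_{h,j}^2$ has at most $B_{h,j}$ members, and the first block has at most $B_*$ members. Hence
$$\sum_a\rho_a^{-1}\le\sum_{i\ge1}B^{-A^i}\le B^{-1}\le\eta .$$
There are at most $(d^2+1)B_*$ equations and at most as many additional variables, and $\rho_a\le B_*^2$ for all $a$. ∎

### 4.4. Proof of Theorem 2.3

Take $k=1$ and $\Gamma=\{\pm1\}$. By setting variables to zero, we may assume equality in (8). Then $\sqrt n$ is an integer, and all spaces of polynomials that occur have dimension polynomial in $m$.

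We let $-1$ act on a variable of weight $j$ by $(-1)^j$. Then every weight-preserving linear map is equivariant, and the space $U$ in an insertion is a line. We skip the even phases, in which $P^{\rm top}_\lambda=0$, and we take $V_h=\mathbb R^m$ in the odd ones.

By Theorems 2.4 and 2.5, the zero $y^\star=(x^\star,s^\star)$ satisfies $|x^\star|^2=n$ and $|f(x^\star/\sqrt n)|\le d\varepsilon\Lambda$, where $\Lambda$ is a known bound on $|y^\star|$ that is polynomial in $m$. We run the construction with $\varepsilon/(2d\Lambda)$ in place of $\varepsilon$. It then suffices to compute $y^\star$ to polynomially many bits and to round $x^\star/\sqrt n$ to a rational point of the sphere by stereographic projection.

**The moves.** We keep the maps $\varphi_j$ rational. The matrices $G_j$ and orthogonal bases of the spaces $E_j$ are computed from them by exact linear algebra.

The number $\nu(F)$ is the largest singular value of an explicit matrix. So in polynomial time we can either certify $\nu(F)\le\delta_e$ or find a witness. We stop when no pruning is due and all basis elements are certified. For a pruning, we choose a threshold at distance $\Omega(1/B_j)$ from the spectrum of $G_j$. An orthonormal basis of $V'$ can then be computed to polynomially many bits in polynomial time.

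After each move we round the new map $\varphi_j$ to a rational map $\varphi'_j$ with $\|\varphi_j-\varphi'_j\|\le\zeta$. The substitution $s_v\mapsto s_v+\varphi_j(v)-\varphi'_j(v)$ carries the relations before rounding to the relations after rounding. By Lemma 3.1 it has norm at most $1+c\zeta$. Hence rounding raises $\Psi$ by at most $c\zeta B_1$.

We choose $\zeta=1/\operatorname{poly}(m)$ so that this is at most $w_1/2$. The number $T$ of moves is then at most twice (7), which is polynomial in $m$ and in the bit length of $\varphi_h$.

The coefficients of the lower levels lie on a fixed grid of mesh $1/\operatorname{poly}(m)$. By Lemma 3.1, a move replaces $\|\varphi_j\|$ by at most
$$2\|\varphi_j\|+c\Big(1+\sum_{i<j}\|\varphi_i\|\Big)^d .$$
Induction on $j$ gives $\log(1+\|\varphi_j\|)\le cT$ for $j<h$ throughout the phase. So all moves operate on numbers of polynomial length.

**The phases.** The update of $P_\lambda$ is rational linear algebra if we use orthogonal bases without normalizing them. Each phase therefore runs in time polynomial in $m$ and the length of its input, and there are at most $d$ phases.

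**The zero.** The polynomial $\Xi$ in (5) has degree at most $2d^2$ in polynomially many variables. Its coefficients can be computed to any polynomial number of bits. Its mean does not change if we replace each Gaussian coordinate by the Gauss–Hermite distribution with $d^2+1$ nodes, because this distribution has the same moments up to order $2d^2+1$.

We fix the coordinates one at a time, each time choosing a node that minimizes the conditional mean up to an error of $1/(8N)$. This yields $g$ with $\Xi(g)\le\frac14$. Finally, we iterate the contraction (1), rounding each iterate to a point of the box. Every iteration halves the error, up to the rounding error. ∎

## 5. Cubic systems

### 5.1. Linear preconditioners: proof of Theorem 2.6

Let $c_0>0$ be a small absolute constant. Put $\delta=c_0/m$ and $\tau=\varepsilon^2$. By setting variables to zero, we may assume that $n=\lceil144m/\delta^2\rceil$.

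**Preconditioning.** For $Y\in\mathrm{GL}_n(\mathbb R)$, let $G$ be $\tau^2I$ plus the Gram matrix of the forms $f_i\circ Y$. Choose a shuffling matrix $X$ with $XGX^T=I$, and put $F=X(f\circ Y)$.

We start from $Y=I$. As long as there is a unit vector $p$ with $\sum_i\|\partial_pF_i\|^2>\delta^2$, we replace $Y$ by $Y(I-\frac12pp^T)$. Such a vector can be found by Gaussian elimination on a quadratic form.

To analyse a step, split $F=F_{[0]}+\dots+F_{[3]}$ according to the degree in the coordinate along $p$. These parts are orthogonal, and $\sum_jj\|F_{[j]}\|^2>\delta^2$. With $X$ held fixed, the step changes $XGX^T$ from $I$ to
$$I-\sum_{j\ge1}(1-4^{-j})\operatorname{Gram}(F_{[j]}).$$
So $\ln\det G$ falls by at least $\delta^2/4$. Since $\tau^2I\preceq G\preceq2I$, there are at most $T=12m\delta^{-2}\ln(1/\tau)$ steps.

At the end, $\|Y\|\le1$ and $\det Y\ge2^{-T}>\tau^{n/12}$. Hence at least $n/2$ singular values of $Y$ are at least $\tau^{1/6}$.

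**The system to be solved.** Consider $X(f(Yx)-\tau s)$ as a function of $(x,s)\in\mathbb R^{n+m}$. Its Jacobian $J_0$ satisfies $\mathbb E\,J_0J_0^T\succeq XGX^T=I$, because the Gaussian $L^2$ norm of a form is at least its Fischer norm. Multiplying by a matrix of norm at most $1$, we obtain an equivalent system $H$ whose Jacobian satisfies $\mathbb E\,JJ^T=I$.

By oddness and the Gaussian Poincaré inequality, $\|H_i\|_{L^2}\le1$. So $H_i=W(h_i+\ell_i)$, with cubic forms $h_i$ and linear forms $\ell_i$ of norm at most $1$. For all unit vectors $\lambda$ and $p$, the stopping rule gives $\|\partial_p(\lambda\cdot h)\|\le\delta$. In particular, $\nu(h_i)\le\delta$.

Let $g$ be a standard Gaussian point. If $c_0$ is small, each of the following events has probability at least $0.9$.

1. *$|H(g)|\le10\sqrt m$.* This is Markov's inequality.

2. *The least singular value of $J(g)$ is at least $\frac12$.* We have $\nabla H_j=3u_{h_j}+\nabla\ell_j$. By Lemma 3.2 and the bound $\|\ell_j(\partial)h_i\|\le\delta$, each entry of $JJ^T$ is within $O(\delta)$ of a constant in $L^2$. Hence the squared Frobenius norm of $JJ^T-I$ has mean $O(m^2\delta^2)=O(c_0^2)$.

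3. *$\|J(g+v)-J(g)\|\le\frac14$ whenever $|v|\le40\sqrt m$.* For unit $\lambda$, let $T_\lambda=D^3(\lambda\cdot h)$. For unit $p$, the matrix $T_\lambda[p]$ has Frobenius norm at most $\sqrt2\delta$. Thus $\|T_\lambda[g]\|$ is $\sqrt2\delta$-Lipschitz in $g$, and $\mathbb E\,T_\lambda[g]^2\preceq2\delta^2I$.

   A centred Gaussian symmetric $n\times n$ matrix $K$ satisfies $\mathbb E\|K\|\le(2\|\mathbb EK^2\|\ln2n)^{1/2}$ [Tro15, Theorem 4.1.1]. Gaussian concentration and a $\frac12$-net of size $5^m$ therefore give $\sup_\lambda\|T_\lambda[g]\|=O(\delta\sqrt{m+\ln n})$ with the required probability. The Jacobian then varies by $O(\delta\sqrt{m(m+\ln n)})$ on the ball. This tends to zero with $c_0$, uniformly in $m$.

4. *The $s$-part of $g$ has norm at most $10\sqrt m$, and the projection of its $x$-part onto the right singular vectors of $Y$ with singular value at least $\tau^{1/6}$ has norm at least $90\sqrt m$.* This follows from Chebyshev's inequality.

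Suppose that all four events occur. The map $v\mapsto v-J(g)^\dagger H(g+v)$ is then a $\frac12$-contraction of the ball of radius $40\sqrt m$ in the row space of $J(g)$. Its fixed point gives $(x,s)$ with
$$f(Yx)=\tau s,\qquad|s|\le50\sqrt m,\qquad|Yx|\ge50\sqrt m\,\tau^{1/6}.$$
Hence $|f(Yx/|Yx|)|\le\sqrt\tau/2500=\varepsilon/2500$. After $O(\log(m/\varepsilon))$ iterations, the residual is at most $\varepsilon$. ∎

### 5.2. Few spare variables: proof of Theorem 2.7

We reduce from *consensus halving*. The input consists of $r$ probability measures $\mu_i$ on $[0,1]$ with rational step densities, and of $\varepsilon_0\in(0,1)$ in binary. The task is to make at most $r$ cuts and to label the pieces by $\pm$, so that $|\mu_i(+)-\mu_i(-)|\le\varepsilon_0$ for all $i$. This problem is PPA-complete [FG18].

**An arithmetic circuit.** Following the standard encoding [SS03], a unit vector $x\in\mathbb R^{r+1}$ defines the cuts $t_j=x_1^2+\dots+x_j^2$ and the labels $\operatorname{sign}x_j$. If $M_i$ is the distribution function of $\mu_i$, then $\mu_i(\pm)=U_i(\pm x)$, where
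$$U_i(x)=\sum_j\Big(M_i\big(t_{j-1}+\max(x_j,0)^2\big)-M_i(t_{j-1})\Big).$$

This expression uses only arithmetic and absolute values of numbers $z\in[-1,1]$. Starting from $w=z$, the iteration $w\leftarrow(3w-w^3)/2$ stays in $[-1,1]$. After $O(\log(1/\zeta))$ steps it satisfies $0\le|z|-zw\le\zeta$, with $zw\ge0$. So there is a division-free circuit of polynomial size that computes every $U_i$ on the sphere within $\varepsilon_0/4$. All its gate values on the sphere are bounded by a number of polynomial bit length.

**Cubic equations.** Split each gate value into its even part $e$ and its odd part $o$, and record the odd quantities $o,ex_1,\dots,ex_{r+1}$. On the sphere, $e=\sum_jx_j(ex_j)$ is a quadratic form in $x$ and the recorded quantities.

The quantities of a product gate are $eo'+e'o$ and $e(e'x_j)+oo'x_j$. These are cubic forms in $x$ and earlier quantities. For the other gates they are linear forms, which we multiply by $|x|^2$. Thus the recorded quantities $\bar y_1,\dots,\bar y_L$ satisfy $\bar y_l=p_l(x,\bar y_1,\dots,\bar y_{l-1})$ for explicit cubic forms $p_l$. Let $K\ge2$, of polynomial bit length, bound all $|\bar y_l|$ and the sum of the absolute coefficients of each $p_l$.

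For a small rational $\kappa>0$, consider the system
$$(|x|^2+\kappa y_l^2)\,y_l-p_l(x,y_1,\dots,y_{l-1})=0\quad(l\le L),\qquad|x|^2y_{l(i)}=0\quad(i\le r),$$
where $\bar y_{l(i)}$ is the odd part of the $i$-th output. These are $L+r$ cubic forms in $L+r+1$ variables.

**Correctness.** Let $(x,y)$ be a unit vector with residual at most $\varepsilon$. Put $a_l=\max(|x|,\varepsilon^{1/3},|y_1|,\dots,|y_l|)$. The $l$-th equation gives $\kappa|y_l|^3\le2Ka_{l-1}^3$. Since $a_L\ge1/(L+1)$, we obtain
$$a_0\ge a:=(\kappa/2K)^L/(L+1).$$
We choose $\varepsilon=\kappa a^3$. Then $|x|\ge a$, and after rescaling to $|x|=1$ the residual is at most $\kappa$.

The function $y\mapsto y+\kappa y^3$ has derivative at least $1$. Therefore, as long as the earlier errors are at most $1$,
$$|y_l-\bar y_l|\le3K(K+1)^2\max_{i<l}|y_i-\bar y_i|+\kappa(1+K^3).$$
For a suitable $\kappa=\varepsilon_0K^{-O(L)}$, it follows that $|\bar y_{l(i)}|\le\varepsilon_0/4$ for all $i$. Hence $|U_i(x)-U_i(-x)|\le\varepsilon_0$, and $x$ solves the consensus halving instance. Both $\kappa$ and $\varepsilon$ have polynomial bit length.

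**Adding spare variables.** Take $q=(L+r)^{\lceil1/\alpha\rceil}$ copies of the system on disjoint sets of variables. This gives $m=q(L+r)$ forms in $m+q\ge m+m^{1-\alpha}$ variables. In any unit vector, some block has norm at least $q^{-1/2}$. So a solution with residual at most $\varepsilon/q^2$ yields a solution of one copy with residual at most $\varepsilon$. ∎

## 6. Applications

### 6.1. A Borsuk–Ulam theorem for polynomial maps

*Proof of Corollary 2.8.* Apply Theorem 2.5 and then Theorem 2.4. For every $\varepsilon>0$ we obtain a matrix $Z$ with $Z^TZ=I_k$ and $|f(Z)|\le d\varepsilon\Lambda$, where $\Lambda$ does not depend on $\varepsilon$. The matrices with $Z^TZ=I_k$ form a compact set, so $f$ vanishes at one of them. ∎

Topological theorems of this kind need hypotheses on the group or on a characteristic class of the representation. For maps of bounded degree and large $n$, the absence of fixed vectors is enough.

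### 6.2. Round sections of forms

Gromov and Milman asked whether every real form of even degree $d$ in sufficiently many variables is a multiple of $|x|^d$ on some $k$-dimensional subspace [Mil88]. This is an exact analogue of Dvoretzky's theorem. Dol'nikov and Karasev [DK11] proved that the answer is positive. Their proof is topological, and we know of no earlier bound on the number of variables that is polynomial in $k$ for every fixed even $d$.

*Proof of Corollary 2.9.* To $Z\in\mathbb R^{n\times k}$ we associate the tuple of forms $t\mapsto f_i(Zt)$ on $\mathbb R^k$. This is an $O(k)$-equivariant polynomial map of degree at most $d$. Its values lie in an orthogonal representation of dimension at most $mk^d$.

We compose it with the projection onto the orthogonal complement of the invariants. If $n\ge(2mk^{d+1})^{C_d}$, then by Corollary 2.8 the composition vanishes at some $Z$ with $Z^TZ=I_k$. For this $Z$, every form $f_i(Zt)$ is $O(k)$-invariant. An invariant form of odd degree is zero, and an invariant form of even degree $e$ is a multiple of $|t|^e=|Zt|^e$. The column space of $Z$ is the required subspace. ∎

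## References

[AH20] T. Ananyan and M. Hochster, *Small subalgebras of polynomial rings and Stillman's conjecture*, J. Amer. Math. Soc. 33 (2020).

[BC11] P. Bürgisser and F. Cucker, *On a problem posed by Steve Smale*, Ann. of Math. 174 (2011).

[BFGOWW19] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter and A. Wigderson, *Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes*, FOCS 2019.

[Bir57] B. J. Birch, *Homogeneous forms of odd degree in a large number of variables*, Mathematika 4 (1957).

[BP09] C. Beltrán and L. M. Pardo, *Smale's 17th problem: average polynomial time to compute affine and projective solutions*, J. Amer. Math. Soc. 22 (2009).

[BPR06] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[BR22] A. Barvinok and M. Rudelson, *When a system of real quadratic equations has a solution*, Adv. Math. 403 (2022); arXiv:2106.08119.

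[DET25] M. L. Doğan, A. Ergür and E. Tsigaridas, *Optimal preconditioning is a geodesically convex optimization problem*, arXiv:2512.06618.

[DK11] V. L. Dol'nikov and R. N. Karasev, *Dvoretzky type theorems for multivariate polynomials and sections of convex bodies*, Geom. Funct. Anal. 21 (2011).

[DS14] A. De and R. A. Servedio, *Efficient deterministic approximate counting for low-degree polynomial threshold functions*, STOC 2014.

[FG18] A. Filos-Ratsikas and P. W. Goldberg, *Consensus halving is PPA-complete*, STOC 2018.

[Jan97] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[Kan17] D. M. Kane, *A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions*, Ann. Probab. 45 (2017).

[Lai17] P. Lairez, *A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time*, Found. Comput. Math. 17 (2017).

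[LZ24] A. Lampert and T. Ziegler, *Relative rank and regularization*, Forum Math. Sigma 12 (2024).

[Mil88] V. D. Milman, *A few observations on the connections between local theory and some other fields*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988.

[MS24] A. Montanari and E. Subag, *On Smale's 17th problem over the reals*, arXiv:2405.01735.

[NP09] I. Nourdin and G. Peccati, *Stein's method on Wiener chaos*, Probab. Theory Related Fields 145 (2009).

[Sch85] W. M. Schmidt, *The density of integer points on homogeneous varieties*, Acta Math. 154 (1985).

[SS03] F. W. Simmons and F. E. Su, *Consensus-halving via theorems of Borsuk–Ulam and Tucker*, Math. Social Sci. 45 (2003).

[Tro15] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8 (2015).

[Woo98] T. D. Wooley, *An explicit version of Birch's theorem*, Acta Arith. 85 (1998).
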